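# The range of validity of the perturbative eigenvalue compressibility of sparse random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baron recently predicted the eigenvalue compressibility of weakly non-Gaussian random matrices to first order in the non-Gaussianity. We determine how far this prediction can be pushed for the signed Erdős–Rényi ensemble with a large, fixed mean degree $p$. We consider bulk spectral windows whose endpoints avoid an explicit set of measure zero. At an energy $E$ bounded away from $0$, we prove that the formula holds for widths down to $\exp[-(\tfrac12-o(1))E^2p^2]$, where $o(1)$ refers to large $p$. A matching lower bound shows that this cannot be improved. At the energies $E=\sqrt{d/p}$, $d\in\mathbb N$, the formula fails below $\exp[-(\tfrac12+o(1))E^2p^2]$. The failure is arithmetic in origin: for $E$ outside a set of measure $e^{-\sqrt p}$, no lower limit on the width is needed. We also bound the weight carried by non-ergodic eigenvector components.

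---

The number of eigenvalues of a large Gaussian random matrix in a fixed interval has a variance of order $\ln N$. For a sparse matrix the variance is typically of order $N$, and the compressibility $\chi$, which is the variance divided by the mean, survives as $N\to\infty$.

Baron [1] computed $\chi$ diagrammatically for three classes of weak non-Gaussianity and found one closed formula for all of them. For Erdős–Rényi (ER) graphs, the calculation is an expansion in $1/p$ like that of Rodgers and Bray [2]. Such an expansion does not reveal how narrow a window it can resolve. The question is a real one, because at fixed $p$ the eigenvalue density has a dense set of atoms, produced by finite trees [3]. These are invisible at every order in $1/p$.

In this letter, we prove the formula at fixed $p$, with a non-perturbative error term, and we prove a lower bound that matches this error term. Isolated vertices have density $e^{-p}$, which might suggest a resolution limit of the form $e^{-cp}$. Away from the band centre, the limit turns out to be much finer, and its exponent can be found exactly. All proofs are in the Supplemental Material (SM).

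*Ensemble and observables*—Let $a$ be a symmetric $N\times N$ matrix with zero diagonal. Its entries $a_{ij}$, $i<j$, are independent. They equal $\pm p^{-1/2}$ with probability $p/2N$ each, and $0$ otherwise. In the notation of Ref. [1], $\sigma=1$, $\alpha_4=1/p$ and $\alpha_{\rm het}=\alpha_{\rm cyc}=0$. The limit $N\to\infty$ is always taken with $p$ and the window fixed.

Let $\mathcal I_N$ be the number of eigenvalues in $I=[E-s/2,E+s/2]$, and let $\chi_N=\operatorname{Var}\mathcal I_N/\mathbb E\,\mathcal I_N$. With $\rho(x)=\sqrt{4-x^2}/2\pi$, put
$$
F=\pi\big[x\rho(x)\big]_{E-s/2}^{E+s/2},\qquad R=\int_I\rho(x)\,dx .
$$

*The prediction and earlier results*—To first order in $1/p$, Eq. (8) of Ref. [1] reads
$$
\chi\approx\frac{F^2}{2\pi^2pR}.\tag{1}
$$
The closest rigorous result is due to He [4], who obtained the corresponding Gaussian fluctuations of the counting function when $p$ grows like a power of $N$. Shcherbina and Tirozzi treated smooth test functions, both at fixed $p$ and for $p\to\infty$ [5]. For sharp counting at fixed $p$, Metz and Stariolo [6] gave a replica expression in terms of the solution of a distributional equation. None of these results gives the range of widths on which Eq. (1) holds at fixed $p$.

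*The error in the prediction*—Let $\Lambda_j$ be the set of adjacency eigenvalues, divided by $\sqrt p$, of trees with fewer than $j$ vertices. Thus $\Lambda_1=\emptyset$, and counting plane trees gives $|\Lambda_j|\le4^j$. Put $\delta_j=e^{-j\sqrt p}$.

We call an energy $x$ *Diophantine* if $\operatorname{dist}(x,\Lambda_j)\ge2\delta_j$ for all $j$, and *generic* if this holds for all large $j$. For large $p$, the non-Diophantine energies have measure at most $e^{-\sqrt p}$, and the non-generic ones have measure zero. So, for each $E$, almost every $s$ gives generic endpoints.

We say that the window is *clear to order $k$* if
$$
\operatorname{dist}\big([E-s,E+s],\Lambda_j\big)\ge\delta_j\qquad\text{for all } j\le k .
$$
Every window is clear to order $1$.

In all statements below, $\kappa,\varepsilon\in(0,1)$ are arbitrary and $p\ge p_0$. The constants $p_0$ and $C$ depend only on $\kappa$ and $\varepsilon$.

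**Theorem 1.** *Let $I\subset[-2+\kappa,2-\kappa]$ have generic endpoints and be clear to order $k$. Then*
$$
\limsup_{N\to\infty}\Big|\frac{\operatorname{Var}\mathcal I_N}{N}-\frac{F^2}{2\pi^2p}\Big|\le\frac{Cs^2}{p^2}+e^{-(1-\varepsilon)pk},\tag{2}
$$
$$
\limsup_{N\to\infty}\Big|\frac{\mathbb E\,\mathcal I_N}{N}-R\Big|\le\frac{Cs}{p}+e^{-(1-\varepsilon)pk}.\tag{3}
$$

A tree needs about $E^2p$ vertices to have an eigenvalue near $E$. This is the source of the scale in the next statement.

**Corollary.** *Let $I\subset[-2+\kappa,2-\kappa]$ have generic endpoints. Then*
$$
\limsup_{N\to\infty}\Big|\chi_N-\frac{F^2}{2\pi^2pR}\Big|\le\frac{Cs}{p^2}\tag{4}
$$
*in each of the following cases:*

*(a) $|E|\ge\kappa$ and $s\ge\exp[-\tfrac12(1-\varepsilon)E^2p^2]$;*

*(b) $E$ is Diophantine, however small $s$ is.*

*A lower bound and the breakdown scale*—The constant $\frac12$ in (a) is the best possible. The obstruction comes from stars with $d$ leaves, which have the eigenvalue $\sqrt{d/p}$.

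**Theorem 2.** *Let $E=\sqrt{d/p}\in[\kappa,2-\kappa]$, with $d$ an integer.*

*(a) For $0<s\le\kappa$ and all large $N$, both $\operatorname{Var}\mathcal I_N$ and $\mathbb E\,\mathcal I_N$ are at least $Ne^{-E^2p^2-7p}$.*

*(b) Let $s=e^{-\theta E^2p^2}$ with $\theta\ge\frac12$, and let the endpoints be generic. Then, for all large $N$,*
$$
\Big|\frac{\ln\chi_N}{E^2p^2}+\max(1-\theta,0)\Big|\le\varepsilon .\tag{5}
$$

Equation (1) predicts $\chi=O(e^{-\theta E^2p^2})$. For fixed $\theta>\frac12$ and large $p$, this is too small by a factor exponential in $p^2$. On the logarithmic scale, the compressibility stops falling at $\theta=\frac12$ and then rises until $\theta=1$. The energies $\sqrt{d/p}$ are spaced $O(1/p)$ apart, so the breakdown occurs in every fixed subinterval of $[\kappa,2-\kappa]$.

The main step behind Theorem 1 concerns large values of the Green's function (Proposition 4 of the SM). Suppose that no tree with fewer than $k$ vertices is resonant. Then, apart from rare local configurations, a very large diagonal entry requires $k$ connected sites that are all nearly cut off from the rest of the graph. Each such site costs a probability of about $e^{-p}$.

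*Further implications*—Ref. [1] interprets $\chi>0$ as a sign of non-ergodic extended states. The same estimates limit the weight that such states can carry. For a measurable choice of orthonormal eigenvectors $\psi^{(\nu)}$, let
$$
\mathcal W_N(y)=\frac1N\,\mathbb E\sum_{\lambda_\nu\in I}\sum_i|\psi_i^{(\nu)}|^2\,\mathbf 1\big\{N|\psi_i^{(\nu)}|^2>y\big\}.
$$

**Theorem 3.** *Let $I\subset[-2+\kappa,2-\kappa]$ be clear to order $k$. There is a $y$, independent of $N$, such that $\limsup_{N}\mathcal W_N(y)\le e^{-(1-\varepsilon)pk}$.*

In a fixed window with $F\ne0$, the compressibility is therefore of order $1/p$, while the weight on components much larger than $N^{-1/2}$ is exponentially small in $p$. This does not exclude power-law tails in the component distribution. Related work includes a cavity study of multifractality [7] and eigenvector estimates for diverging degree [8].

*Conclusion*—For the signed ER ensemble, away from the band centre and edges, the worst-case resolution of Eq. (1) is $\exp[-(\frac12+o(1))E^2p^2]$. At most energies, there is no resolution limit at all. We have not computed $p_0$, so we make no claim about the particular degrees simulated in Ref. [1]. Non-generic endpoints, and the classes with $\alpha_{\rm het}\neq0$ or $\alpha_{\rm cyc}\ne0$, are not treated here.

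---

# Supplemental Material

## S1. General method

We use the Efron–Stein, McDiarmid and Rosenthal inequalities and the Mecke formula in their textbook forms [9]. Several further ideas are borrowed.

- Lemma 1 uses Chatterjee's method for proving mean-field equations [10]. Concentration of functions of the resolvent diagonal was used for Lévy matrices in Ref. [11].
- Bordenave, and Arras and Bordenave [12], removed energies near the spectra of finite trees in order to construct absolutely continuous spectrum on infinite random trees.
- The two-step contraction in Section S3 is in the spirit of Ref. [13].
- The logarithm in Eq. (S17) also appears in the replica formula of Ref. [6].

### S1.1 Conventions

Fix $\kappa$ and $\varepsilon\le1/20$. It suffices to prove Theorems 1 and 3 with $5\varepsilon$ in place of $\varepsilon$. The constants $C,c>0$ depend only on $\kappa,\varepsilon$, while $C_*,c_*>0$ may also depend on $p$. They may change from line to line, and $p$ is always large.

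Throughout, $z=x+i\eta$ with $|x|\le2-\kappa/2$ and $0<\eta\le8$. We write $h=1/(N\eta)$ and $G=(a-z)^{-1}$. A prime refers to a second point $z'=x'+i\eta$.

Let $G^{(S)}$ be the resolvent with the sites in $S$ removed, padded with zeros. Let $a_v$ be column $v$ of $a$, and let $\|\cdot\|_{\rm tr}$ be the trace norm. Then
$$
\sum_j|G_{ij}|^2=\frac{\operatorname{Im}G_{ii}}\eta,\qquad\|G-G^{(S)}\|_{\rm tr}\le\frac{|S|}\eta,\tag{S1}
$$
$$
G_{SS}=(a_{SS}-z-\Sigma)^{-1},\qquad\Sigma_{vw}=a_v^TG^{(S)}a_w .\tag{S2}
$$
The trace-norm bound follows from $G-G^{(i)}=Ge_ie_i^TG/G_{ii}$ and the first identity.

Let $m=m(z)$ be the root of $m=-1/(z+m)$ in the upper half-plane. On our domain, including $\eta=0$, we have
$$
\operatorname{Im}m\ge c,\qquad|m|\le1,\qquad|1-mm'|\ge c,\qquad|m'-m|\le C|x'-x|.
$$

Let $\overline{\mathbb H}$ be the closed upper half-plane together with $\infty$. We give it the chordal metric
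$$
\operatorname{ch}(u,v)=\frac{|u-v|}{\sqrt{(1+|u|^2)(1+|v|^2)}}\le\min(1,|u-v|).
$$
This metric is invariant under $u\mapsto-1/u$, and
$$
\operatorname{ch}(w+u/p,\,w+v/p)\le2p(1+|w|^2)\operatorname{ch}(u,v).\tag{S3}
$$

### S1.2 The cavity equation

Let $b\in\mathbb R^N$ be independent of $a$, with independent entries distributed as $a_{12}$. Put $\Gamma=-1/(z+b^TGb)$.

**Lemma 1.** *Let $\varphi:\overline{\mathbb H}^2\to[-1,1]$ be $1$-Lipschitz in each variable, and let*
$$
Z=\frac1N\sum_i\varphi(G_{ii},G_{ii}')-\mathbb E_b\,\varphi(\Gamma,\Gamma').
$$
*Then $\mathbb P(|Z|>t)\le3e^{-t^2N\eta/32}$.*

*Proof.* The singular value decomposition gives $\mathbb E_b|b^TAb|\le\|A\|_{\rm tr}/N$ for every matrix $A$. By Eq. (S1), removing site $i$ from $G$ and $G'$ therefore changes each of the two terms of $Z$ by at most $2h$. Call the resulting quantity $Z_i$. It is independent of row $i$.

By Eq. (S2), the second term of $Z_i$ is exactly the average of $\varphi(G_{ii},G'_{ii})$ over row $i$. Let $\Theta_i$ be $\varphi(G_{ii},G'_{ii})$ minus this average. Then $|\Theta_i|\le2$ and $\mathbb E\,\Theta_ie^{\lambda Z_i}=0$. For $0\le\lambda\le1/(4h)$,
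$$
\mathbb E\,Ze^{\lambda Z}\le2h\,\mathbb Ee^{\lambda Z}+\frac1N\sum_i\mathbb E\,\Theta_i\big(e^{\lambda Z}-e^{\lambda Z_i}\big)\le(2h+16h\lambda)\,\mathbb Ee^{\lambda Z}.
$$
Hence $\ln\mathbb Ee^{\lambda Z}\le2h\lambda+8h\lambda^2$. We may assume $t\le2$. Take $\lambda=t/(16h)$ in Markov's inequality, and repeat the argument for $-\varphi$. ∎

### S1.3 Sites with many good neighbours

Put $c_0=\min(\frac1{25},\frac14\inf\operatorname{Im}m)$. Call a site $j$ *good* for $G^{(S)}$ if $\operatorname{Im}G^{(S)}_{jj}\ge c_0$ and $|G^{(S)}_{jj}|\le4$. Call $b$ *rich* if its support contains at least $r=\lceil\gamma p\rceil$ good sites.

By Chernoff's bound, we can fix $\gamma=\gamma(\varepsilon)\in(0,1)$ so that
$$
\mathbb P_b(b\text{ is not rich})\le\begin{cases}e^{-p/4}&\text{if at least }N/2\text{ sites are good},\\ e^{-(1-2\varepsilon)p}&\text{if at least }(1-\varepsilon)N\text{ sites are good}.\end{cases}\tag{S4}
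$$
Put $c_1=c_0\gamma/4$ and $K=2/c_1$.

**Lemma 2.** *Suppose that at least $N/2$ sites are good for $G^{(S)}$, and let $Y=(\operatorname{Im}G^{(S)})^{1/2}b$. For every fixed subspace $V\subset\mathbb R^N$ of dimension less than $n$,*
$$
\mathbb P_b\big(b\text{ is rich and }\operatorname{dist}(Y,V)^2<c_1\big)\le C_*n^2h^2 .
$$

*Proof.* Put $v_j=(\operatorname{Im}G^{(S)})^{1/2}e_j$. Good sites have $c_0\le\|v_j\|^2\le4$. Every orthogonal projection $P$ satisfies $\sum_j\|Pv_j\|^2\le\operatorname{rank}(P)/\eta$.

We may assume that $b$ has at most $N/4$ non-zero entries, since the contrary has probability at most $C_*N^{-2}$. Order the good sites in its support at random. Condition on all of $b$ except the positions $j_1,\dots,j_r$ of the last $r$ of these sites. Add the known part of $Y$ to $V$. Now reveal $j_1,\dots,j_r$ in turn. Each is uniform on a set of at least $N/4$ good sites.

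Write $v_{j_l}=v_l^\parallel+v_l^\perp$, where $v_l^\parallel$ is the projection on $V+\operatorname{span}(v_{j_1},\dots,v_{j_{l-1}})$. Given the past, the event $\|v_l^\parallel\|>1/r$ has probability at most $4r^2(n+r)h$. So it occurs for two or more values of $l$ with probability at most $C_*n^2h^2$.

Suppose that it occurs at most once. The vectors $v_l^\perp$ are orthogonal to each other and to $V$, so
$$
\sqrt p\,\operatorname{dist}(Y,V)\ge\sqrt{(r-1)(c_0-r^{-2})}-3\ge\tfrac12\sqrt{c_0r}.
$$
This gives $\operatorname{dist}(Y,V)^2\ge c_1$. ∎

## S2. Green's functions at one energy

Let $\nu_N(t)$ be the fraction of sites with $|G_{ii}|>t$.

### S2.1 Typical sites

**Lemma 3.** *With probability at least $1-C_*e^{-c_*N\eta}$,*
$$
\frac1N\sum_i\min(|G_{ii}-m|,1)\le Cp^{-1/2}\qquad\text{and}\qquad\nu_N(K)\le Ce^{-p/4}.\tag{S5}
$$

*Proof.* We may assume $h\le c_*$. Let $\mathcal A(z)$ be the event that at least $N/2$ sites are good for $G(z)$. We first show that $\mathcal A(z)$ implies Eq. (S5), outside an event of probability $Ce^{-c_*N\eta}$. We do so by applying Lemma 1, with $t=e^{-p}$, to constant multiples of four deterministic functions.

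On $\mathcal A(z)$, Eq. (S4) and Lemma 2 with $V=\{0\}$ give $\mathbb P_b(|\Gamma|>K/2)\le2e^{-p/4}$. Lemma 1, applied to a cutoff between $K/2$ and $K$, then gives the bound on $\nu_N(K)$.

Let $\bar g=N^{-1}\sum_jG_{jj}\mathbf 1\{|G_{jj}|\le K\}$, so that $\operatorname{Im}\bar g\ge c_0/2$. Except with probability $Cpe^{-p/4}$, the vector $b$ is supported on sites with $|G_{jj}|\le K$. Restricted to these sites, $b^TGb$ has mean $\bar g$ and, by Eq. (S1), variance at most $K^2/p+2Kh$. Thus
$$
\mathbb E_b\operatorname{ch}(\Gamma,w)\le Cp^{-1/2},\qquad w=-\frac1{z+\bar g},\qquad|w|\le K.
$$

Apply Lemma 1 to the real and imaginary parts of a Lipschitz function that equals the identity on $|u|\le K$. This gives $|\bar g-w|\le Cp^{-1/2}$. Now $\bar g^2+z\bar g+1=(\bar g-m)(\bar g-1/m)$ and $|\bar g-1/m|\ge c$. So both $\bar g$ and $w$ are within $Cp^{-1/2}$ of $m$. Lemma 1, applied to $\min(|u-m|,1)$, completes Eq. (S5).

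It remains to establish $\mathcal A(z)$. Let $4\le\eta\le8$. A site of degree at most $4p$ has $|G_{ii}|^{-1}\le10$ by Eq. (S2). It is good, because $\operatorname{Im}G_{ii}\ge\eta|G_{ii}|^2$. At least half the sites have such a degree, with probability $1-e^{-cN}$.

Finally, $|\partial_\eta G_{ii}|\le\operatorname{Im}G_{ii}/\eta$, so halving $\eta$ changes $|G_{ii}|$ and $\operatorname{Im}G_{ii}$ by at most a factor of $2$. Hence Eq. (S5) at $x+2i\eta$ implies $\mathcal A(x+i\eta)$. We descend through dyadic scales and sum the failure probabilities. ∎

### S2.2 Large values

Put $T_k=e^{3k\sqrt p}$ and $\beta_k=e^{-(1-3\varepsilon)pk}$.

**Proposition 4.** *Suppose that $\operatorname{dist}(x,\Lambda_k)\ge\delta_k$. Then*
$$
\mathbb P(|G_{11}|>T_k)\le\beta_k+C_*(ep)^kk^3\big(h^2+N^{-1}\big).\tag{S6}
$$
*If $k$ is fixed and $N\eta\to\infty$, then also $\mathbb P(\nu_N(T_k)>\beta_k)\to0$.*

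*Proof.* **Irregular sites.** Call a site *irregular* if it lies in a connected set of fewer than $k$ sites that either spans a cycle or contains a site of degree greater than $p^2k$.

By Cayley's formula, the expected number of $j$-vertex subtrees containing a given site is at most $(ep)^j$. Given such a tree, an extra edge among its vertices has probability at most $j^2p/N$. A given vertex has more than $p^2k-k$ further edges with probability at most $e^{-2pk}$. Summing over $j<k$,
$$
\mathbb P(1\text{ is irregular})\le(ep)^kk^2\big(e^{-2pk}+N^{-1}\big)\le\tfrac14\beta_k+(ep)^kk^2/N.\tag{S7}
$$
For fixed $k$, irregularity depends only on a neighbourhood of bounded radius. The fraction of irregular sites therefore has vanishing variance.

**A large value forces a large tree.** Suppose that $o$ is not irregular and that $|G_{oo}|>T_k$. Put $u=Ge_o$ and $\tau=\delta_k/(4p^2k^{3/2})$. Let $S$ be the component of $o$ in the subgraph induced by $\{v:|u_v|\ge\tau|u_o|\}$.

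Suppose that $|S|<k$. Then $S$ spans a tree. The signs on a tree can be removed by a diagonal conjugation, so the spectrum of $a_{SS}$ lies in $\Lambda_k$. Restricting $(a-z)u=e_o$ to $S$ gives
$$
\delta_k|u_o|\le\|(a_{SS}-z)u_S\|\le1+\sqrt k\,p^2k\,\tau|u_o|=1+\tfrac14\delta_k|u_o| .
$$
This contradicts $|u_o|>T_k$.

Hence $o$ belongs to a $k$-vertex subtree on which $|u_v|\ge\tau|u_o|$. Whenever $|G_{oo}|>T_k$, we call such a subtree a *trap* for $o$.

**Every site of a trap is cut off.** Let $S$ now be any set containing a trap for $o$. Put $Y_v=(\operatorname{Im}G^{(S)})^{1/2}a_v$ for $v\in S$. By Eq. (S2), $(a_{SS}-z-\Sigma)u_S=e_o$. Taking the inner product with $u_S$, and then imaginary parts, gives
$$
\Big\|\sum_{v\in S}u_vY_v\Big\|^2\le|u_o|.
$$
So every $v$ in the trap satisfies
$$
\operatorname{dist}\big(Y_v,\operatorname{span}\{Y_w:w\in S\setminus\{v\}\}\big)^2\le\frac1{\tau^2T_k}=16p^4k^3e^{-k\sqrt p}<c_1 .\tag{S8}
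$$
The vectors $Y_w$ are real, so real and complex spans give the same distance.

For a fixed set $S$, let $\mathcal D_S$ be the event that the squared distance in Eq. (S8) is less than $c_1$ for every $v\in S$. This event is independent of $a_{SS}$. We claim that
$$
\mathbb P(\mathcal D_S)\le e^{-(1-2\varepsilon)p|S|}+C_*|S|^3h^2 .\tag{S9}
$$
We may assume $|S|h\le p^{-1/2}$. By Lemma 3 and Eq. (S1), at least $(1-\varepsilon)N$ sites are then good for $G^{(S)}$, except with probability $C_*h^2$.

Condition on $G^{(S)}$. Outside $S$, the columns $a_v$, $v\in S$, are independent copies of $b$. By Eq. (S4), the probability that none of them is rich is at most the first term of Eq. (S9). For each $v$, apply Lemma 2 conditionally on the other columns. It bounds the probability that $a_v$ is rich and $\mathcal D_S$ holds by $C_*|S|^2h^2$. This proves the claim.

**Counting traps.** Let $U_N$ be the fraction of sites that have a trap. We have $(ep)^ke^{-(1-2\varepsilon)pk}\le\beta_k/3$. A union bound over subtrees therefore gives
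$$
\mathbb EU_N\le\beta_k/3+C_*(ep)^kk^3h^2.
$$
Together with Eq. (S7), this proves Eq. (S6).

Now fix $k$ and $n$. With probability $1-o(1)$, $n$ uniformly chosen sites are at mutual distances greater than $2k$. If they all have traps, then these traps are disjoint, and $\mathcal D_S$ holds for their union $S$. The same union bound gives $\mathbb EU_N^n\le(\beta_k/3)^n+o(1)$. Since $n$ is arbitrary, $\mathbb P(U_N>2\beta_k/3)\to0$. Adding the irregular sites proves the last assertion. ∎

From now until Section S5, the window is clear to order $k$, and we write $T=T_k$ and $\beta=\beta_k$. Let $J$ and $I'$ be the closed neighbourhoods of $I$ of radii $\kappa s/8$ and $\kappa s/16$. Proposition 4 applies at every $x\in J$, for every order $j\le k$.

We shall use the following fact twice. Suppose that a random variable $M$ satisfies $\mathbb P(M>K)\le e^{-cp}$ and $\mathbb P(M>T_j)\le e^{-pj/2}$ for all $j\le k$. Then, for $0\le n\le48/\varepsilon$,
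$$
\mathbb E[M^n;\,K<M\le T]\le T_1^ne^{-cp}+\sum_{j<k}T_{j+1}^ne^{-pj/2}\le e^{-c'p}.\tag{S10}
$$

### S2.3 The spectral weight of large values

Rare sites could still carry much of the spectral weight, since $|G_{ii}|$ can be as large as $1/\eta$. Analyticity excludes this.

**Lemma 5.** *If $\eta\le1$ and $N\eta$ exceeds a constant depending on $\kappa,\varepsilon,p,k$, then*
$$
\int_{I'}\mathbb E\big[\operatorname{Im}G_{11}(x+i\eta);\,|G_{11}|>T\big]\,dx\le e^{-(1-4\varepsilon)pk}.
$$

*Proof.* Let $n=\lceil pk\rceil$ and $\Phi(u)=u\,\big(u/(u+3iT)\big)^n$. On the upper half-plane, $|\Phi(u)|\le|u|$ and $|u-\Phi(u)|\le3nT$. For $|u|\le T$ we also have $|\Phi(u)|\le3^{-n}T\le T\beta$. Therefore
$$
\operatorname{Im}u\;\mathbf 1\{|u|>T\}\le\operatorname{Im}\Phi(u)+T\beta+3nT\,\mathbf 1\{|u|>T\}.\tag{S11}
$$

By Eq. (S6), $\mathbb P(|G_{11}(x+iy)|>T)\le2\beta$ for $x\in J$ and $\eta\le y\le8$. On this region, the analytic function $A(z)=\mathbb E\,\Phi(G_{11}(z))$ thus satisfies $|A|\le T\beta+2\beta/y$.

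Write $J=[x_-,x_+]$ and put
$$
w(z)=(z-x_--i\eta)(x_++i\eta-z)/|J|^2.
$$
Then $0\le w\le1$ on $J+i\eta$, and $w\ge c$ on $I'+i\eta$. On the other three sides of the square above $J+i\eta$, we have $|w|\le2\min(1,y/|J|)$. Cauchy's theorem gives $|\int_{J+i\eta}wA\,dz|\le CT\beta$.

Multiply Eq. (S11) by $w$, take expectations and integrate over $J$. The integral in the lemma is then at most $CnT\beta\le e^{-(1-4\varepsilon)pk}$. ∎

## S3. Green's functions at two energies

In this section and the next, $\eta=N^{-3/5}$. Fix $x\le x'$ in $I$, and let $m,m'$ denote the boundary values at these points.

Let $\mu_N$ be the empirical law of the pairs $(G_{ii},G_{ii}')$ on the compact space $\overline{\mathbb H}^2$. Let $\mu$ be any subsequential limit in distribution. It may be random. By Lemma 3 and Proposition 4, almost surely
$$
\int\min(|g-m|,1)\,d\mu\le Cp^{-1/2},\quad\ \mu(|g|>K)\le Ce^{-p/4},\quad\ \mu(|g|>T_j)\le\beta_j\ \ (j\le k),\tag{S12}
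$$
and likewise for $g'$.

Let $\mathcal K=\{|g|\le K,\ |g'|\le K\}$. A hat sets a pair outside $\mathcal K$ to $(0,0)$. Put
$$
\xi=\hat g'-\hat g,\qquad D=\operatorname{ch}(g,g'),\qquad q=2+\varepsilon,\qquad\bar s=s+e^{-(1-4\varepsilon)pk/q}.
$$
Note that $\bar s\le5$ and $pk\beta\le e^{-cp}\bar s^{\,q}$.

**Proposition 6.** *Almost surely, with expectations and norms taken under $\mu$:*

*(a) $|\mathbb E\hat g-m|\le C/p$ and $\|\hat g-m\|_q\le Cp^{-1/2}$, and likewise for $\hat g'$;*

*(b) $|\mathbb E\xi-(m'-m)|\le C\bar s/p$, $\ \|\xi-(m'-m)\|_q\le C\bar sp^{-1/2}$ and $\|D\|_q\le C\bar s$.*

*Proof.* **An approximate fixed point.** Let $\tilde\mu$ be obtained from $\mu$ by sending pairs with $\max(|g|,|g'|)>T$ to $(0,0)$. This leaves the hatted variables unchanged, and changes $\mathbb ED^q$ by at most $2\beta$. So we may take $(g,g')$ to have law $\tilde\mu$.

Let the *children* $(g_j,g_j')$, $j\ge1$, be the points of a Poisson process of intensity $p\tilde\mu$. Define the *root* by
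$$
g_0=-\Big(x+\frac1p\sum_{j\ge1}g_j\Big)^{-1},\qquad g_0'=-\Big(x'+\frac1p\sum_{j\ge1}g'_j\Big)^{-1}.
$$
We claim that, almost surely,
$$
\text{the law of }(g_0,g_0')\text{ is within }Cp\beta\text{ of }\tilde\mu\text{ in total variation.}\tag{S13}
$$

To see this, take a Lipschitz function $\varphi$ with $|\varphi|\le1$. Take also a continuous cutoff $\vartheta$ that equals $1$ when both moduli are at most $T$, and $0$ when one exceeds $2T$. Insert the factor $\prod_{j:b_j\ne0}\vartheta(G_{jj},G'_{jj})$ into $\mathbb E_b\varphi(\Gamma,\Gamma')$. This changes it by at most $p\int(1-\vartheta)\,d\mu_N$, whose limit is at most $2p\beta$.

After the insertion, Eq. (S1) lets us drop the off-diagonal terms of $b^TGb$ and $b^TG'b$, at a cost $O(\sqrt{Th})=o(1)$. Replacing the support of $b$ by a Poisson sample also costs $o(1)$. What remains is a weakly continuous function of $\mu_N$. Lemma 1 therefore gives, in the limit,
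$$
\Big|\mathbb E\varphi(g_0,g'_0)-\int\varphi\,d\tilde\mu\Big|\le Cp\beta,
$$
with $C$ independent of the Lipschitz constant. A countable dense family of functions $\varphi$ yields Eq. (S13).

We now fix $\mu$. We use Eq. (S13) freely to pass between bounded functions of the root and of $(g,g')$.

Let $\mathcal B_1$ be the event that fewer than $p/2$ children have both imaginary parts at least $c_0$. Outside $\mathcal B_1$, the root lies in $\mathcal K$. Let $\mathcal B$ be the union of $\mathcal B_1$ and the event that some child lies outside $\mathcal K$. By Eq. (S12), $\mathbb P(\mathcal B)\le e^{-cp}$.

For a bounded function $f$ of the pair, put $\zeta_f=p^{-1}\sum_{j\ge1}f_j-\mathbb Ef$. This variable is centred, and Rosenthal's inequality gives
$$
\|\zeta_f\|_n\le Cp^{-1/2}\|f\|_n\qquad(2\le n\le4).
$$

**Part (a).** Put $y=\mathbb E\hat g-m$. By Eq. (S12), $|y|\le Cp^{-1/2}$. Outside $\mathcal B$,
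$$
\hat g_0-m=\hat g_0\,m\,(y+\zeta_{\hat g}).
$$
By Hölder's inequality, the two sides differ by at most $e^{-cp}$ in $L^q$. This gives the norm bound. Taking expectations gives
$$
(1-m^2)\,y=m\,\mathbb E\big[(\hat g_0-m)(y+\zeta_{\hat g})\big]+O(e^{-cp})=O(1/p).
$$

**Rare events.** Put $L=\bar s+\|\xi\|_q$. For part (b), the contribution of $\mathcal B$ must be small relative to $L$, however small $s$ is. Define
$$
W_j=\Big(1+\sum_{l\ge1,\,l\ne j}(1+|g_l|+|g_l'|)\Big)^2,\qquad\Xi=s+\sum_{j\ge1}W_jD_j .
$$
Change $x$ to $x'$, and then each $g_j$ to $g_j'$ in turn. Equation (S3) gives $D_0\le Cp\,\Xi$. The point of this bound is that $W_j$ does not involve child $j$.

Since $W_j$ is at least the square of the number of children,
$$
\Xi^q\le Cs^q+C\sum_jW_j^4D_j^q.
$$
Let $W$ be defined like $W_j$, with no child omitted. By Eqs. (S10) and (S12), $\mathbb EW^8\le p^C$. Hence $\mathbb E[W^4;\mathcal B]\le e^{-cp}$.

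Put $B=\mathbb E[D^q;\mathcal K^c]$, so that $\mathbb ED^q\le L^q+B$. The event $\mathcal B_1$ persists when a child is removed. Equation (S13) and the Mecke formula therefore give
$$
B\le\mathbb E[D_0^q;\mathcal B_1]+Cp\beta\le p^C\Big(s^q\,\mathbb P(\mathcal B_1)+\mathbb ED^q\;\mathbb E[W^4;\mathcal B_1]\Big)+Cp\beta\le e^{-cp}(L^q+B).
$$
Thus $B\le e^{-cp}L^q$.

The event $\mathcal B$ persists when a child in $\mathcal K$ is removed. The Mecke formula now gives
$$
\mathbb E[\Xi^q;\mathcal B]\le Cs^q\,\mathbb P(\mathcal B)+Cp\big(L^q\,\mathbb E[W^4;\mathcal B]+B\,\mathbb EW^4\big)\le e^{-cp}L^q .\tag{S14}
$$

**Part (b).** Outside $\mathcal B$,
$$
\xi_0=\hat g_0\hat g_0'\,(x'-x+\mathbb E\xi+\zeta_\xi).
$$
On $\mathcal B$, both sides are bounded by $Cp\,\Xi$, because $|\xi|\le(1+K^2)D$. By Eq. (S14), their difference $\mathcal R$ satisfies $\|\mathcal R\|_q\le e^{-cp}L$.

Write $\hat g_0\hat g_0'=mm'+v$. By part (a), $|v|\le C$, $\|v\|_q\le Cp^{-1/2}$ and $|\mathbb Ev|\le C/p$. Now put $y=\mathbb E\xi-(m'-m)$, and subtract the identity $m'-m=mm'(x'-x+m'-m)$. We obtain
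$$
\xi_0-(m'-m)=mm'(y+\zeta_\xi)+v\,(x'-x+\mathbb E\xi+\zeta_\xi)+\mathcal R .
$$
Taking expectations, and using $|1-mm'|\ge c$, gives $|y|\le CL/p$. Taking norms then gives $\|\xi-(m'-m)\|_q\le CLp^{-1/2}$.

It follows that $L\le C\bar s+CLp^{-1/2}$, so $L\le C\bar s$. All three bounds in (b) follow. ∎

## S4. Mean and variance: proof of Theorem 1

### S4.1 Removing the sharp cutoff

Let $X=\pi^{-1}\int_I\operatorname{Im}\operatorname{tr}G(x+i\eta)\,dx$. An eigenvalue $\lambda$ contributes at most $\sum_x\min(1,\eta/|\lambda-x|)$ to $|\mathcal I_N-X|$, where $x$ runs over the two endpoints.

Let $x$ be an endpoint. Since $x$ is generic, Eq. (S6) applies for large $N$ at the order $k_N=\lceil2p^{-1}\ln N\rceil$. For this order, $\beta_{k_N}\le1/N$, while $T_{k_N}$ and $(ep)^{k_N}k_N^3$ are at most $N^{0.01}$. Hence, for $\eta\le y\le8$,
$$
\mathbb E\,\#\{\nu:|\lambda_\nu-x|\le y\}\le2Ny\,\mathbb E\operatorname{Im}G_{11}(x+iy)\le2N\big(yN^{0.01}+C_*N^{-0.79}\big)\le4yN^{1.01}.
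$$
Summing over dyadic values of $y$ gives $\mathbb E|\mathcal I_N-X|\le N^{0.42}$.

Changing one row and column of $a$ is a perturbation of rank at most two. By interlacing, it changes $\mathcal I_N$ and $X$ by at most $4$ each. So both variances are $O(N)$. By McDiarmid's inequality, $\mathcal I_N-X$ is within $N^{0.51}$ of its mean, except with probability $2e^{-cN^{0.02}}$. Therefore $\operatorname{Var}(\mathcal I_N-X)\le2N^{0.93}+o(1)$.

It is thus enough to prove Eqs. (2) and (3) for $X$.

### S4.2 The mean

We have $\mathbb EX/N=\pi^{-1}\int_I\mathbb E\operatorname{Im}G_{11}\,dx$. Lemma 5 bounds the part with $|G_{11}|>T$.

For each $x\in I$, apply Proposition 6(a) with $x'=x$, together with Eq. (S10). It follows that every limit point of $\mathbb E[\operatorname{Im}G_{11};|G_{11}|\le T]$ is $\pi\rho(x)+O(1/p)$. This integrand is bounded by $T$, so Fatou's lemma gives Eq. (3).

### S4.3 The variance

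Let $a^0$ and $a^+$ be the matrix $a$ with $a_{12}$ set to $0$ and to $p^{-1/2}$. Put $\Delta=X(a^+)-X(a^0)$. The opposite sign of the edge gives the same law, since we may flip the sign of row and column $1$.

The Efron–Stein inequality bounds the variance from above. Bessel's inequality for the independent edge indicators bounds it from below. Together they give
$$
\frac p2(\mathbb E\Delta)^2-o(1)\le\frac{\operatorname{Var}X}N\le\frac p2\,\mathbb E\Delta^2 .\tag{S15}
$$

Let $x<x'$ be the endpoints of $I$. From here on, $G$ and $G^+$ are the resolvents of $a^0$ and $a^+$. Since $a^0=a$ with probability $1-p/N$, the earlier limits are unaffected. Let $\mathsf G$ be the block of $G$ on the sites $1,2$. Then
$$
\frac{\det(a^+-z)}{\det(a^0-z)}=Q(\mathsf G):=\Big(1+\frac{G_{12}}{\sqrt p}\Big)^2-\frac{G_{11}G_{22}}p=-\frac1p\det\left[\mathsf G+\sqrt p\begin{pmatrix}0&1\\1&0\end{pmatrix}\right].
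$$

Consider the convex set of complex symmetric $2\times2$ matrices with positive definite imaginary part. On this set, the matrix in brackets has both eigenvalues in the upper half-plane, so $Q\notin(-\infty,0]$. Since $\partial_z\ln\det(a-z)=-\operatorname{tr}G$, it follows that
$$
\Delta=-\frac1\pi\big[\operatorname{Arg}Q(\mathsf G')-\operatorname{Arg}Q(\mathsf G)\big],\qquad|\Delta|\le2 .
$$

Let $M$ be the maximum of $1$, $|G_{ii}|$, $|G'_{ii}|$ and $|G^+_{ii}|$ over $i=1,2$. Put $D_i=\operatorname{ch}(G_{ii},G_{ii}')$. We claim that
$$
|\Delta|\le CM^4(D_1+D_2)+CM^2\big(|G_{12}|+|G'_{12}|\big).\tag{S16}
$$
We may assume $|G_{12}|,|G_{12}'|\le1$. If $|Q(\mathsf G)|\le\frac12$, then $|G_{11}G_{22}|\ge1$. Cramer's rule gives $G^+_{ii}=G_{ii}/Q(\mathsf G)$, so in all cases $|Q(\mathsf G)|\ge1/(2M)$. Along the segment from $\mathsf G$ to $\mathsf G'$, the function $Q$ changes by at most $CM\|\mathsf G'-\mathsf G\|$. Hence $|\Delta|\le CM^2\|\mathsf G'-\mathsf G\|$, which gives Eq. (S16).

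To control $M$, note that exchangeability gives, for every $t$ and every $j\ge1$,
$$
\mathbb P(|G^+_{11}|>t)=\frac{\mathbb E[\deg(1);\,|(a-z)^{-1}_{11}|>t]}{\mathbb E\deg(1)}\le2pj\,\mathbb P\big(|(a-z)^{-1}_{11}|>t\big)+e^{-pj}.
$$
The inequality follows by splitting at $\deg(1)=p^2j$.

Now take a joint subsequential limit in distribution of $\mu_N$, the two pairs $(G_{ii},G'_{ii})$, $M\in[1,\infty]$ and $\Delta$. The limit has the following properties.

- Given $\mu$, the pairs $(g_1,g_1')$ and $(g_2,g_2')$ are independent with law $\mu$, by exchangeability.
- We have $\mathbb P(M>K)\le e^{-cp}$ and $\mathbb P(M>T_j)\le Cpj\beta_j$ for $j\le k$. So Eq. (S10) applies to $M$.
- By Eq. (S1) and exchangeability, $G_{12}$ and $G_{12}'$ tend to zero in probability wherever the diagonal entries stay bounded. So $|\Delta|\le CM^4(D_1+D_2)$ on $\{M<\infty\}$.

Let $\mathcal T$ be the event that both pairs lie in $\mathcal K$. Then $\mathbb P(\mathcal T^c)\le e^{-cp}$. Hölder's inequality, Eq. (S10) and Proposition 6(b) give
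$$
\mathbb E[\Delta^2;\mathcal T^c]\le4\,\mathbb P(M>T)+C\bar s^2\,\big\|M^8\,\mathbf 1\{\mathcal T^c,\,M\le T\}\big\|_{q/\varepsilon}\le e^{-cp}\bar s^2 .
$$

Put $\Pi=\hat g_1'\hat g_2'-\hat g_1\hat g_2=\xi_1\hat g_2'+\hat g_1\xi_2$. This vanishes outside $\mathcal T$. On $\mathcal T$,
$$
\Delta=-\frac1\pi\operatorname{Im}\ln\frac{1-g_1'g_2'/p}{1-g_1g_2/p}=\frac{\operatorname{Im}\Pi}{\pi p}+O\Big(\frac{|\Pi|}{p^2}\Big).\tag{S17}
$$

Conditional independence and Proposition 6 give
$$
\mathbb E\Pi=m'^2-m^2+O(\bar s/p),\qquad\|\Pi-(m'^2-m^2)\|_2\le C\bar sp^{-1/2}.
$$
Since $m^2=-1-xm$, we have $\operatorname{Im}(m'^2-m^2)=-F$, and $|F|\le Cs$. Thus
$$
\mathbb E\Delta=-\frac F{\pi p}+O\Big(\frac{\bar s}{p^2}\Big),\qquad\operatorname{Var}\Delta\le\frac{C\bar s^2}{p^3}.
$$

Along every subsequence, both sides of Eq. (S15) are therefore $F^2/(2\pi^2p)+O(\bar s^2/p^2)$. Finally, $\bar s^2\le2s^2+2e^{-(1-5\varepsilon)pk}$. This proves Eq. (2). ∎

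## S5. The breakdown scale and the eigenvectors

### S5.1 Proof of the Corollary

We have $R\ge cs$ and $|F|\le Cs$. So Eq. (4) follows from Theorem 1, applied with $\varepsilon/2$, whenever the window is clear to an order $k$ with
$$
e^{-(1-\varepsilon/2)pk}\le s^2/p^2.\tag{S18}
$$

(a) If $s\ge1/p$, take $k=1$. Otherwise take $k=\lfloor p(|E|-s)^2\rfloor\ge E^2p-5$. A tree with $n$ edges has a symmetric spectrum whose squares sum to $2n$, so its spectral radius is at most $\sqrt n$. Every $\lambda\in\Lambda_k$ therefore has $\lambda^2\le(|E|-s)^2-2/p$. Such a $\lambda$ is at distance at least $1/(2p)\ge\delta_1$ from $[E-s,E+s]$. Thus
$$
\text{if }|E|\ge\kappa\text{ and }s\le1/p,\text{ the window is clear to some order }k\ge E^2p-5.\tag{S19}
$$
The lower limit on $s$ now gives Eq. (S18).

(b) Let $k\ge1$ be the least integer with $\delta_{k+1}<s$. Either $k=1$ or $s\le\delta_k$, so the window is clear to order $k$. Also $e^{-pk/2}\le\delta_{k+1}^2/p^2$, which gives Eq. (S18). ∎

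### S5.2 Proof of Theorem 2

(a) Put $n=d+1$, and consider the components of the graph that are trees on $n$ vertices. Their expected number is
$$
(1+o(1))\,N\,\frac{n^{n-2}p^{n-1}e^{-pn}}{n!}.
$$
Condition on their vertex sets and on the rest of the matrix. These components are then independent, uniformly distributed labelled trees, and $\mathcal I_N$ is a sum over components.

A star has probability $P_1=n/n^{n-2}$ and contributes exactly one eigenvalue to $I$. A path has probability $P_0\ge P_1$. It contributes none, because its spectral radius is below $2/\sqrt p<\kappa/2$. Each component therefore contributes at least $P_1$ to the conditional mean. It contributes at least $P_0P_1/(P_0+P_1)\ge P_1/2$ to the conditional variance.

Hence both $\mathbb E\,\mathcal I_N/N$ and $\operatorname{Var}\mathcal I_N/N$ have lower limit at least
$$
\frac{p^de^{-p(d+1)}}{2\,d!}\ge\tfrac12\,4^{-4p}\,e^{-E^2p^2-p}>e^{-E^2p^2-7p},
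$$
where we used $d\le4p$.

(b) Put $P=E^2p^2$, and let $\varepsilon'>0$ be small. Apply Theorem 1 with $\kappa/2$, together with Eq. (S19) and part (a). Since $s^2\le e^{-P}$, we obtain, for large $p$ and then large $N$,
$$
e^{-(1+\varepsilon')P}\le\frac{\operatorname{Var}\mathcal I_N}N\le e^{-(1-\varepsilon')P},
$$
$$
\max\big(cs-e^{-(1-\varepsilon')P},\ e^{-(1+\varepsilon')P}\big)\le\frac{\mathbb E\,\mathcal I_N}N\le Cs+e^{-(1-\varepsilon')P}.
$$
The second line shows that $P^{-1}\ln(\mathbb E\,\mathcal I_N/N)$ is within $3\varepsilon'$ of $-\min(\theta,1)$. Dividing the two estimates, with $\varepsilon'=\varepsilon/4$, gives Eq. (5). ∎

### S5.3 Proof of Theorem 3

Take $\eta=\sqrt y/N$, with $y>4T_k^2$ large enough for Lemma 5 to apply. Suppose that $\lambda_\nu\in I$ and $N|\psi^{(\nu)}_i|^2>y$. Then, whenever $|x-\lambda_\nu|\le\eta$,
$$
\operatorname{Im}G_{ii}(x+i\eta)\ge\frac{|\psi_i^{(\nu)}|^2}{2\eta}>T_k.
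$$
For large $N$, this range of $x$ lies in $I'$. The term $\nu$ in the spectral decomposition of $\operatorname{Im}G_{ii}$ integrates over it to $\frac\pi2|\psi_i^{(\nu)}|^2$. Summing over $\nu$ and $i$ gives
$$
\frac\pi2\,\mathcal W_N(y)\le\int_{I'}\mathbb E\big[\operatorname{Im}G_{11};\,|G_{11}|>T_k\big]\,dx ,
$$
and Lemma 5 completes the proof. ∎
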